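\documentclass{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\env}{\mathcal{M}}
\newcommand{\lo}{\underline{\psi}}
\newcommand{\up}{\overline{\psi}}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The complexity of multiobjective optimization\\ with variable domination structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

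\begin{document}
\maketitle

\begin{abstract}
This paper determines how far Nesterov's acceleration extends to convex composite multiobjective problems with a variable domination structure, in which the acceptable trade-offs depend on the current objective values. For the Pareto order, the rate $O(1/k^2)$ is known for any number $m$ of objectives. We show that every continuous, convex, and transitive structure admits the rate $k^{-2+o(1)}$, uniformly in $m$ and in the structure. Without transitivity, acceleration is lost: the optimal deterministic rate is $(\log k)^2/k^2$ for $m=2$ and $k^{-2/(m-1)}$ for $m\ge3$, where $k$ counts evaluations of the objectives and their gradients. We give a method with these rates and prove lower bounds that match them up to factors depending only on $m$. For $m\ge3$, the lower bound holds even if the ordering cones vary in a Lipschitz way and are completely known in advance.
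\end{abstract}

\section{Introduction}
In multiobjective optimization, several functions are to be made small by a single decision. Since they usually conflict, one needs a rule for comparing outcomes, that is, vectors of objective values. The basic rule is the componentwise order, which leads to \emph{Pareto optimality}.

Besides scalarization, many descent methods are available for this order, including the steepest descent~\cite{FS} and the proximal gradient~\cite{TFY19} methods. Tanabe, Fukuda, and Yamashita~\cite{TFY} accelerated the latter and obtained the rate $O(1/k^2)$ for convex problems, with no dependence on the number of objectives. Related inertial methods appear in~\cite{SP}, and lower bounds inherited from scalar problems appear in~\cite{Sampaio}. The same rate holds for minimizing a fixed monotone convex Lipschitz function of the objectives and for related constrained problems~\cite{Nesterov,DP,ZL,LLK}.

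In many applications, however, the trade-offs that a decision maker accepts depend on what has already been achieved. This is modeled by a \emph{variable domination structure}~\cite{Yu,CY,Eichfelder}, which assigns to each outcome the set of outcomes preferred to it. The resulting relation need not be transitive, and convexity and continuity are enough for minimal points to exist~\cite{Sonnenschein}. Steepest descent methods with asymptotic guarantees were studied in~\cite{BB,BT}, and the conclusion of~\cite{TFY} proposes extending acceleration to this setting. We know of no earlier result that determines the attainable rate.

Here, we answer this question. Let $L$ be the Lipschitz constant of the gradients, $R$ the radius of the feasible set, $\eps$ the accuracy, and $E\coloneqq LR^2/\eps$. The worst-case number of first-order oracle calls needed by the best deterministic method is as follows.
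\begin{center}
\begin{tabular}{lll}
\toprule
Domination structure & Oracle calls & Reference\\
\midrule
Pareto order, any $m$ & $\Theta(\sqrt E)$ & \cite{TFY,NY}\\
Transitive, any $m$ & $E^{1/2+o(1)}$ & Theorem~\ref{thm:trans}\\
General, $m=2$ & $\Theta(\sqrt E\log E)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
General, $m\ge3$ & $\Theta(E^{(m-1)/2})$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, the objectives vary by $O(LR^2)$ on the feasible set, and the constants depend on $m$. Thus, with three objectives no method beats $1/k$, and with four even this unaccelerated rate is impossible. The second row is uniform in $m$ and needs no modulus of continuity. It covers, for instance, every preference given by a continuous, increasing, quasiconvex function of the objectives. All our bounds count oracle calls and not arithmetic operations.

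For transitive structures, the key fact is that one oracle call performs an accelerated step for a whole interval of scalarized problems. This builds on the lower and upper models of~\cite{Lan,DFR} and is in the spirit of parametric search~\cite{Megiddo}. The recursion that exploits it resembles one used for robot navigation in~\cite{BRS}. For general structures, we look for a fixed point in the space of weights, an idea that goes back to Negishi~\cite{Negishi}, by the divide-and-conquer technique known for Brouwer fixed points~\cite{CD}.

The lower bound does not follow from those for Brouwer fixed points~\cite{HPV,CD}, for two reasons. First, the structure is known, so the only unknown part of the fixed-point map is a gradient. Second, the cost of the fixed-point search has to multiply the cost of convex minimization. We overcome the first difficulty by encoding an arbitrary matching of a grid in a gradient perturbation of a known vector field. For the second, we cover each small piece of the Pareto frontier by its own hard convex problem.

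Section~\ref{sec:prelim} defines the problem and the oracle model. Sections~\ref{sec:trans} and~\ref{sec:general} present and analyze the methods for transitive and general structures, respectively. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Inequalities between vectors are componentwise, $\one$ is the vector of ones, $e_j$ is the $j$th unit vector, and $\Delta^m\coloneqq\{\lambda\in\R^m\mid\lambda\ge0,\ \ip{\lambda}{\one}=1\}$. The norm $\norm{\cdot}$ is Euclidean. For a finite convex function $h$, let
\[
\env_h(x)\coloneqq\min_z\Big[h(z)+\frac12\norm{z-x}^2\Big],
\]
and let $\prox_h(x)$ be the minimizer. The function $\env_h$ is convex, and its gradient $x-\prox_h(x)\in\partial h(\prox_h(x))$ is $1$-Lipschitz~\cite[Chapter~6]{Beck}.

We consider $m\ge2$ objectives $F=f+g\colon X\to\R^m$. The set $X\subseteq\R^n$ is compact and convex, and it lies within distance $R$ of a given $x^0\in X$. Each $f_i\colon\R^n\to\R$ is convex with an $L$-Lipschitz gradient, and each $g_i\colon X\to\R$ is convex and continuous. With the Jacobian $J_f$, put $\ell_w(x)\coloneqq f(w)+J_f(w)(x-w)+g(x)$. Then
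\begin{equation}\label{eq:model}
\ell_w(x)\le F(x)\le\ell_w(x)+\frac L2\norm{x-w}^2\one\qquad\text{for all }x\in X.
\end{equation}

A \emph{domination structure} assigns to each $y\in\R^m$ the set $P(y)$ of outcomes strictly preferred to $y$. As in~\cite{GW,CY}, we describe it by
\[
\varphi(y,v)\coloneqq\inf\{\tau\in\R\mid v-\tau\one\in P(y)\}.
\]
The following assumption is in force throughout the paper.
\begin{assumption}\label{asm}
Each $P(y)$ is open and convex, contains every $v<y$, and does not contain $y$. If $v\in P(y)$ and $v'\le v$, then $v'\in P(y)$. Moreover, $\varphi(\cdot,v)$ is continuous for each $v$.
\end{assumption}
We call $P$ \emph{transitive} if $v\in P(y)$ implies $P(v)\subseteq P(y)$. The Pareto order, with $\varphi(y,v)=\max_i(v_i-y_i)$, is transitive. So is $P(y)=\{v\mid D(v)<D(y)\}$ for any continuous quasiconvex $D$ such that $D(v)<D(y)$ whenever $v<y$. A continuous map $\lambda\colon\R^m\to\Delta^m$ of local weights defines the \emph{half-space structure}
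\begin{equation}\label{eq:half}
P(y)=\{v\mid\ip{\lambda(y)}{v-y}<0\},\qquad\varphi(y,v)=\ip{\lambda(y)}{v-y},
\end{equation}
which is in general not transitive.

\begin{lemma}\label{lem:phi}
The function $\varphi$ is continuous, $P(y)=\{v\mid\varphi(y,v)<0\}$, and
\begin{equation}\label{eq:phibounds}
\min_i(v_i-y_i)\le\varphi(y,v)\le\max_i(v_i-y_i).
\end{equation}
Moreover, $\varphi(y,\cdot)$ is convex and nondecreasing, satisfies $\varphi(y,v+\tau\one)=\varphi(y,v)+\tau$, and has all its subgradients in $\Delta^m$.
\end{lemma}
\begin{proof}
The set in the definition of $\varphi(y,v)$ is an open half-line. It contains every $\tau>\max_i(v_i-y_i)$ and no $\tau\le\min_i(v_i-y_i)$. This gives \eqref{eq:phibounds} and the formula for $P(y)$. Convexity, monotonicity, and the translation rule follow from the definition. The last two place the subgradients in $\Delta^m$. Hence $\varphi(y,\cdot)$ is $1$-Lipschitz for every $y$, and $\varphi$ is jointly continuous.
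\end{proof}

We measure accuracy by the merit function
\[
u_P(y)\coloneqq\max_{z\in X}\,[-\varphi(y,F(z))].
\]
By Lemma~\ref{lem:phi}, $u_P(F(x))\ge0$, with equality if and only if no feasible outcome is preferred to $F(x)$. For the Pareto order, $u_P(F(x))$ is the merit function $u_0(x)$ used in~\cite{TFY}. An \emph{$\eps$-solution} is a pair $(x,y)\in X\times\R^m$ such that
\[
F(x)\le y\quad\text{and}\quad u_P(y)\le\eps.
\]
In words, $x$ guarantees the outcome $y$, and no $F(z)+\eps\one$ is preferred to $y$. Section~\ref{sec:trans} obtains $y=F(x)$, and Remark~\ref{rem:lower} discusses this stricter requirement for general structures.

Finally, a \emph{method} is a deterministic procedure that knows $X$, $x^0$, $g$, $P$, $L$, $R$, and $\eps$. It learns about $f$ only through \emph{oracle calls} $w\mapsto(f(w),J_f(w))$, and all other computations are free~\cite{NY}. We assume $E\coloneqq LR^2/\eps\ge1$. In Sections~\ref{sec:general} and~\ref{sec:lower}, the method also knows a number $V$ with
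\begin{equation}\label{eq:V}
V\ge LR^2\quad\text{and}\quad\norm{F(x)-F(x^0)}_\infty\le V\quad\text{for all }x\in X.
\end{equation}

\section{An accelerated method for transitive structures}\label{sec:trans}
In this section, $P$ is transitive. For $t\in\R$, put $\varphi_t\coloneqq\varphi(F(x^0)-t\one,\cdot)$. By transitivity, the sets $P(F(x^0)-t\one)$ shrink as $t$ grows, so $\varphi_t$ is nondecreasing in $t$. We look for a $t$ at which $\min_X\varphi_t\circ F$ is slightly negative. Bisection would find one, but its number of steps depends on the modulus of continuity of $\varphi$, which is unrestricted. We therefore treat all values of $t$ together.

Let $\sigma\coloneqq\eps/(2R^2)$ and $r(x)\coloneqq\eps/2+(\sigma/2)\norm{x-x^0}^2$, so that $\eps/2\le r\le3\eps/4$ on $X$. Let $S$ be the set of points queried so far, initially $\{x^0\}$, and let $\ell_S$ be the componentwise maximum of the $\ell_w$ with $w\in S$. Define
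\begin{align*}
\lo(t)&\coloneqq\min_{x\in X}\big[\varphi_t(\ell_S(x))+r(x)\big],\\
\up(t)&\coloneqq\min_{w\in S}\min_{x\in X}\Big[\varphi_t(\ell_w(x))+\frac L2\norm{x-w}^2+r(x)\Big].
\end{align*}
Both functions are known to the method. They are continuous and nondecreasing, and they tend to $\pm\infty$ as $t\to\pm\infty$ by \eqref{eq:phibounds}. A new oracle call can only raise $\lo$ and lower $\up$. If $x$ attains $\up(t)$, then \eqref{eq:model} gives
\begin{equation}\label{eq:sandwich}
\lo(t)\le\min_{z\in X}[\varphi_t(F(z))+r(z)]\le\varphi_t(F(x))+r(x)\le\up(t).
\end{equation}

Let $\alpha\in(0,1)$ solve $L\alpha^2=\sigma(1-\alpha)$, so that $1/\alpha=(1+\sqrt{1+8E})/2\le2\sqrt E$. For $t_1\le t_2$, the operation $\textsc{Step}(t_1,t_2)$ takes $z$ attaining $\lo(t_1)$ and $x$ attaining $\up(t_2)$, and calls the oracle at $w\coloneqq(1-\alpha)x+\alpha z$.

\begin{lemma}\label{lem:step}
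Let $\lo^+$ and $\up^+$ be the functions after $\textsc{Step}(t_1,t_2)$. Then
\[
\up^+(t)-\lo^+(t)\le(1-\alpha)\big[\up(t_2)-\lo(t_1)\big]\qquad\text{for all }t\in[t_1,t_2].
\]
\end{lemma}
\begin{proof}
Let $z^+$ attain $\lo^+(t)$. The function $\varphi_{t_1}\circ\ell_S+r$, with the old set $S$, is $\sigma$-strongly convex and is minimized over $X$ at $z$. Hence
\[
\lo^+(t)\ge\varphi_{t_1}(\ell_S(z^+))+r(z^+)\ge\lo(t_1)+\frac\sigma2\norm{z^+-z}^2.
\]
The convex function $\varphi_t\circ\ell_w+r$ is at most $\lo^+(t)$ at $z^+$. By \eqref{eq:model}, \eqref{eq:sandwich}, and $t\le t_2$, it is at most $\up(t_2)$ at $x$. We test the definition of $\up^+(t)$ at $(1-\alpha)x+\alpha z^+=w+\alpha(z^+-z)$ and get
\begin{align*}
\up^+(t)&\le(1-\alpha)\up(t_2)+\alpha\lo^+(t)+\frac{L\alpha^2}2\norm{z^+-z}^2\\
&\le(1-\alpha)\up(t_2)+\alpha\lo^+(t)+(1-\alpha)\big[\lo^+(t)-\lo(t_1)\big].\qedhere
\end{align*}
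\end{proof}

Put $\rho\coloneqq1/(1-\alpha)$. For $a,b>0$ and integers $p,q\ge0$, we call $[t_1,t_2]$ an \emph{$(a,b)$-bracket of type $(p,q)$} if
\[
\up(t_1)\le a,\qquad\lo(t_2)\ge-b,\qquad\up(t_2)\le\rho^pa,\qquad\lo(t_1)\ge-\rho^qb.
\]
Further oracle calls preserve these inequalities. The following algorithm depends on an integer $\beta\ge2$, and all its recursive calls share the set $S$.

\begin{algorithm}[ht]
\caption{$\textsc{Search}(j,t_1,t_2,a,b)$}\label{alg:search}
\begin{algorithmic}[1]
\Require An $(a,b)$-bracket $[t_1,t_2]$ of type $(\beta^j,\beta^j)$
\Ensure $t\in[t_1,t_2]$ with $-b\le\lo(t)\le\up(t)\le a$
\If{$j=0$}
\State Perform $\textsc{Step}(t_1,t_2)$
\State \Return the smallest $t\in[t_1,t_2]$ with $\lo(t)\ge-b$
\EndIf
\State $p\gets\beta^j$, $q\gets\beta^j$, $k\gets\beta^{j-1}$
\While{$p>0$ and $q>0$}
\State $t\gets\textsc{Search}(j-1,t_1,t_2,\rho^{p-k}a,\rho^{q-k}b)$
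\State Perform $\textsc{Step}(t,t)$ a total of $\beta^j$ times
\State \textbf{if} $\up(t)\le a$ \textbf{then} $(t_1,q)\gets(t,q-k)$ \textbf{else} $(t_2,p)\gets(t,p-k)$
\EndWhile
\State \Return $t_1$ if $q=0$, and $t_2$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} is correct and makes at most $(1+2\beta)(2\beta)^j$ oracle calls.
\end{lemma}
\begin{proof}
Let $j=0$. After the step, $\up-\lo\le a+b$ on $[t_1,t_2]$ by Lemma~\ref{lem:step}. The returned point satisfies $t=t_1$ or, by continuity, $\lo(t)=-b$. In both cases $\up(t)\le a$.

Let $j\ge1$. We show that $[t_1,t_2]$ remains an $(a,b)$-bracket of type $(p,q)$. Inside the loop, $p$ and $q$ are positive multiples of $k$, so the recursive call receives a bracket of type $(k,k)$. By induction, it returns $t$ with
\begin{equation}\label{eq:rec}
-\rho^{q-k}b\le\lo(t)\le\up(t)\le\rho^{p-k}a.
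\end{equation}
After $\beta^j$ steps, Lemma~\ref{lem:step} gives $\up(t)-\lo(t)\le a+b$. Hence $\up(t)\le a$ or $\lo(t)\ge-b$, and \eqref{eq:rec} supplies the other inequality needed for the update. When $q=0$ or $p=0$, the bracket inequalities say that $t_1$ or $t_2$, respectively, is a valid output.

The loop runs at most $2\beta$ times. So the largest number $T_j$ of calls satisfies $T_0=1$ and $T_j\le2\beta(T_{j-1}+\beta^j)$. Dividing by $(2\beta)^j$ and summing, we obtain $T_j/(2\beta)^j\le1+2\beta\sum_{i\ge1}2^{-i}$.
\end{proof}

\begin{theorem}\label{thm:trans}
Let $P$ be transitive and $N\coloneqq\lceil2\sqrt E\ln(2E)\rceil$. There is a method that makes at most
\[
1+24N\cdot16^{\sqrt{\log_2N}}=E^{1/2+o(1)}
\]
oracle calls and returns $x\in X$ with $u_P(F(x))\le\eps$. Moreover, $x=x^0$ or $F(x)\in P(F(x^0))$.
\end{theorem}
\begin{proof}
After the call at $x^0$, we have $\up-\lo\le LR^2/2$ everywhere. Choose $t_1\le t_2$ with $\up(t_1)=\lo(t_2)=0$. Since $\rho^N\ge e^{\alpha N}\ge2E$, this is an $(\eps/4,\eps/4)$-bracket of type $(N,N)$. Run Algorithm~\ref{alg:search} with $j\coloneqq\lceil\sqrt{\log_2N}\rceil$ and $\beta\coloneqq2^j$, so that $\beta^j\ge N$. By Lemma~\ref{lem:search}, it makes at most $3\cdot2^{j^2+2j}\le24N\cdot16^{\sqrt{\log_2N}}$ calls.

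Let $t$ be its output, and let $x$ attain $\up(t)$. From \eqref{eq:sandwich} and the bounds on $r$, we get
\[
\varphi_t(F(x))<0\quad\text{and}\quad\varphi_t(F(z))\ge-\eps\quad\text{for all }z\in X.
\]
If $t\le0$, then $\varphi_0\ge\varphi_t$, so $u_P(F(x^0))\le\eps$ and we return $x^0$. Otherwise we return $x$, and $F(x)\in P(F(x^0)-t\one)\subseteq P(F(x^0))$. Transitivity gives $\varphi(F(x),\cdot)\ge\varphi_t$, and hence $u_P(F(x))\le\eps$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The exponent $1/2$ is optimal. If all $F_i$ coincide, then $u_P(F(x))=F_1(x)-\min_XF_1$, and the scalar lower bound $\Omega(\sqrt E)$ applies in high dimension~\cite{NY}.
\item For the structure given by a quasiconvex function $D$, the output satisfies $D(F(x))\le D(F(z)+\eps\one)$ for all $z\in X$. The bound on the number of calls does not depend on $D$.
\end{enumerate}
\end{remark}

\section{A method for general structures}\label{sec:general}
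We now drop transitivity. After a translation of the outcome space, we may assume $F(x^0)=0$. For $p,y\in\R^m$ and $\lambda\in\Delta^m$, define
\begin{gather*}
\omega(\lambda)\coloneqq\min_{z\in X}\ip{\lambda}{F(z)},\qquad
\theta(y)\coloneqq\max_{\lambda\in\Delta^m}\Big[\ip{\lambda}{y}-\frac V2\norm{\lambda}^2\Big],\\
\mathcal G(p,y,\lambda)\coloneqq\theta(y+p)-\omega(\lambda)-\ip{\lambda}{p}+\frac V2\norm{\lambda}^2.
\end{gather*}
The function $\theta$ is convex and nondecreasing, $\theta(y+\tau\one)=\theta(y)+\tau$, and $\nabla\theta(y)$ is the unique maximizer in its definition. In particular,
\begin{equation}\label{eq:gap}
\ip{\lambda}{y}-\omega(\lambda)\le\mathcal G(p,y,\lambda).
\end{equation}
The vector $p$ parametrizes the Pareto frontier. As in Dudley's approximation of convex bodies~\cite{Dudley}, a mesh of order $\sqrt\eps$ will suffice. For fixed $p$, we use a standard accelerated scheme~\cite{Tseng}, whose proof we include because we need its dual output.

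\begin{lemma}\label{lem:node}
For every $p\in\R^m$, at most $5\sqrt E$ oracle calls produce $x\in X$, $y=F(x)$, and $\lambda\in\Delta^m$ with $\mathcal G(p,y,\lambda)\le\eps/4$. Moreover, $\lambda_i=0$ whenever $\max_jp_j-p_i\ge7V$.
\end{lemma}
\begin{proof}
Let $a_k\coloneqq k/(2L)$, $A_k\coloneqq k(k+1)/(4L)$, and $z^0\coloneqq x^0$. For $k\ge1$, set
\begin{gather*}
w^k\coloneqq\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},\qquad
z^k\coloneqq\argmin_{z\in X}\Big[a_k\theta(\ell_{w^k}(z)+p)+\frac12\norm{z-z^{k-1}}^2\Big],\\
x^k\coloneqq\frac{A_{k-1}x^{k-1}+a_kz^k}{A_k},\qquad\lambda^k\coloneqq\nabla\theta(\ell_{w^k}(z^k)+p).
\end{gather*}
By the minimax theorem, $z^k$ also minimizes $a_k\ip{\lambda^k}{\ell_{w^k}(z)}+\frac12\norm{z-z^{k-1}}^2$ over $X$. Using \eqref{eq:model} and $La_k^2\le A_k$, and then strong convexity, we obtain for all $z\in X$
\begin{align*}
&A_k\theta(F(x^k)+p)-A_{k-1}\theta(F(x^{k-1})+p)
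\le a_k\theta(\ell_{w^k}(z^k)+p)+\frac12\norm{z^k-z^{k-1}}^2\\
&\qquad\le a_k\Big[\ip{\lambda^k}{F(z)+p}-\frac V2\norm{\lambda^k}^2\Big]+\frac12\norm{z-z^{k-1}}^2-\frac12\norm{z-z^k}^2.
\end{align*}
Put $\lambda\coloneqq\sum_{l\le k}a_l\lambda^l/A_k$. Summation and Jensen's inequality give $\mathcal G(p,F(x^k),\lambda)\le R^2/(2A_k)$, which is at most $\eps/4$ for $k=\lceil\sqrt{8E}\rceil$. One more call yields $F(x^k)$.

By \eqref{eq:model} and \eqref{eq:V}, the vector $v\coloneqq\ell_{w^l}(z^l)$ satisfies $\norm{v}_\infty\le3V$. If $\lambda^l_i>0$, the optimality of $\lambda^l$ gives $v_i+p_i-V\lambda_i^l\ge v_j+p_j-V\lambda_j^l$ for all $j$, and so $p_j-p_i<7V$.
\end{proof}

Next, we represent the structure approximately by continuous positive weights.
\begin{lemma}\label{lem:mu}
There is a continuous $\mu\colon\R^m\to\Delta^m$, determined by $P$, $V$, and $\eps$, such that $\mu(y)>0$ and $\varphi(y,v)\ge\ip{\mu(y)}{v-y}-\eps/2$ whenever $\norm{v-y}_\infty\le2V$.
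\end{lemma}
\begin{proof}
Let $y'\coloneqq\prox_{(\eps/4)\varphi(y,\cdot)}(y)$ and $\mu_0(y)\coloneqq4(y-y')/\eps$. This is a subgradient of $\varphi(y,\cdot)$ at $y'$, so it lies in $\Delta^m$. It is continuous in $y$, since $y'$ is the unique and locally bounded minimizer of a jointly continuous function. By \eqref{eq:phibounds} and $y'\le y$,
\[
\varphi(y,v)\ge\varphi(y,y')+\ip{\mu_0(y)}{v-y'}\ge-\eps/4+\ip{\mu_0(y)}{v-y}.
\]
Now take $\mu\coloneqq(1-\tau)\mu_0+\tau\one/m$ with $\tau\coloneqq\eps/(16V)$.
\end{proof}

Let $d\coloneqq m-1$. Divide the cube $\mathcal C\coloneqq[-9V,9V]^d\times\{0\}$ into cells of side $h\coloneqq18V/2^J$, where $J$ is the smallest integer with $h\le\sqrt{V\eps/d}$. Note that $h\le V$. Attach to each node of this grid the output of Lemma~\ref{lem:node}. Multilinear interpolation extends these data to continuous maps $x(p)$, $y(p)$, and $\lambda(p)$ on $\mathcal C$. Define
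\[
W(p)\coloneqq\lambda(p)-\mu(y(p))\in\one^\perp.
\]
The method below computes the data at only a small fraction of the nodes.

\begin{lemma}\label{lem:W}
If $W(p)=0$, then $(x(p),y(p))$ is an $\eps$-solution. Moreover, $W$ has no zero on the boundary of $\mathcal C$, and its Brouwer degree on $\mathcal C$ is $\pm1$.
\end{lemma}
\begin{proof}
Convexity gives $F(x(p))\le y(p)$. Since $\omega$ is concave, the function
\[
\mathcal G(p,y,\lambda)+\frac{\norm{p}^2}{2V}=\theta(y+p)-\omega(\lambda)+\frac{\norm{V\lambda-p}^2}{2V}
\]
is jointly convex. The interpolation weights at $p$ form a distribution on the nodes with mean $p$ and total variance at most $dh^2/4$. Jensen's inequality therefore gives $\mathcal G(p,y(p),\lambda(p))\le\eps/4+dh^2/(8V)\le\eps/2$. If $W(p)=0$, then Lemma~\ref{lem:mu} and \eqref{eq:gap} show that, for all $z\in X$,
\[
\varphi(y(p),F(z))\ge\omega(\lambda(p))-\ip{\lambda(p)}{y(p)}-\eps/2\ge-\eps.\]

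Let $p$ be on the boundary, and let $p_i$ be its smallest coordinate. Since $p_m=0$, we have $\max_jp_j-p_i\ge9V$. This difference is at least $7V$ at each node of a cell containing $p$, so $\lambda_i(p)=0$ and $W_i(p)<0$. The $i$th coordinate of $p-\ip{p}{\one}\one/m$ is also negative. Thus the straight homotopy from $W$ to this linear isomorphism of $\R^d\times\{0\}$ onto $\one^\perp$ has no zero on the boundary.
\end{proof}

\begin{algorithm}[ht]
\caption{Subdivision method for general domination structures}\label{alg:general}
\begin{algorithmic}[1]
\State $\mathcal C'\gets\mathcal C$
\While{$\mathcal C'$ is not a single cell}
\State Split $\mathcal C'$ into $2^d$ equal cubes, and apply Lemma~\ref{lem:node} at the nodes on their boundaries
\State \textbf{if} $W$ has a zero $p$ on these boundaries \textbf{then} \Return $(x(p),y(p))$
\State $\mathcal C'\gets$ one of these cubes on which $W$ has nonzero degree
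\EndWhile
\State \Return $(x(p),y(p))$ for a zero $p$ of $W$ in $\mathcal C'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:general} returns an $\eps$-solution. With a constant $C_m$ depending only on $m$, its number of oracle calls is at most
\[
C_2\sqrt E\,\log(2V/\eps)\quad\text{if }m=2,\qquad C_m\sqrt E\,(V/\eps)^{(m-2)/2}\quad\text{if }m\ge3.
\]
\end{theorem}
\begin{proof}
The nodes on the boundary of a cube determine $W$ on that boundary, and hence the degree. By Lemma~\ref{lem:W} and the additivity of the degree, the choice of the next cube is always possible. The last cell contains a zero, and $W$ is known on all of it. A cube with $2^j$ cells per side requires at most $3d(2^j+1)^{d-1}$ nodes. We sum over $j=1,\dots,J$ and use $2^J\le36\sqrt{dV/\eps}$ and Lemma~\ref{lem:node}.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
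This section shows that Theorem~\ref{thm:upper} is optimal when $V=O(LR^2)$. Again $d=m-1$. We fix an odd integer $N=2B+1\ge5$ and put
\[
K\coloneqq(2\sqrt{2d+10}+1)^d,\qquad\delta\coloneqq\frac1{4(d+5)\sqrt K\,N},\qquad\gamma\coloneqq\frac\delta{\sqrt N}.
\]

\subsection{Hiding a perturbation of the Pareto frontier}
Let $\mathcal E$ be a finite family of smooth functions $\eta\colon\R^d\to\R$ that coincide outside $[-N,N]^d$ and satisfy $|\eta|\le1$, $\norm{\nabla\eta}\le1$, and $\norm{\nabla^2\eta}\le1$. A \emph{probe} at $j\in\Z^d$ reveals the restriction of $\eta$ to $j+(-1,1)^d$. We construct objectives whose Pareto frontier encodes $\eta$, and for which each probe costs of the order of $N$ oracle calls.

Let $\mathcal J\coloneqq\Z^d\cap[-N,N]^d$. For $s\in\R^d$ and $z=(z_{j,i})$, where $j\in\mathcal J$ and $1\le i\le N$, define
\begin{align*}
H_\eta(s)&\coloneqq\frac12\norm{s}^2+\delta^2\eta(s/\delta),\\
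c_{j,i}(s,z)&\coloneqq\frac12\norm{s}^2-\frac12\norm{s-\delta j}^2+(d+4)\delta^2+\gamma z_{j,i}-2i\gamma^2,\\
G_\eta(s,z)&\coloneqq\max\Big\{H_\eta(s),\ \max_{j,i}c_{j,i}(s,z)\Big\}.
\end{align*}
The function $H_\eta$ is convex and each $c_{j,i}$ is affine. For fixed $j$, the $c_{j,i}$ form the hard function of Nemirovski and Yudin~\cite{NY}, and we smooth the maximum as in~\cite{GN}. Fix $U\in\R^{m\times d}$ with $U^\top U=I$ and $U^\top\one=0$. For a matrix $Q$ with orthonormal columns $q_{j,i}\in\R^{n-d}$, set
\begin{equation}\label{eq:hard}
f(s,w)\coloneqq\env_{G_\eta}(s,Q^\top w)\,\one+8mUs,\qquad X\coloneqq\{(s,w)\mid\norm{s}\le3,\ \norm{w}\le1\},
\end{equation}
with $g=0$ and $x^0=0$. Each $f_i$ is convex with a $1$-Lipschitz gradient, and the envelope takes values in $[-1,6]$ on $X$. Hence the assumptions of Section~\ref{sec:prelim} hold with $L=2m$, $R=4$, and $V=LR^2$.

Write each outcome as $y=t\one+8mU\hat s$. Given a continuous map $p\colon\R^m\to\R^d$ with $\norm{p}\le4$, we use the structure \eqref{eq:half} with
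\begin{equation}\label{eq:lambda}
\lambda(y)\coloneqq\frac{\one}m-\frac{Up(y)}{8m}\ge\frac{\one}{2m}.
\end{equation}

\begin{lemma}\label{lem:solution}
Let $((s,w),y)$ be an $\eps$-solution for \eqref{eq:hard} and \eqref{eq:lambda}. Then $\norm{\hat s-s}\le\eps$ and $|t-\env_{H_\eta}(s)|\le3\eps$. Moreover, $s$ minimizes $\env_{H_\eta}-\ip{p(y)}{\cdot}$ over the ball of radius $3$ up to an error $\eps$.
\end{lemma}
\begin{proof}
Call $j$ \emph{near} $s'$ if $\norm{j-s'/\delta}^2\le2d+10$. At most $K$ indices are near a given point, and
\begin{equation}\label{eq:far}
c_{j,i}(s',z)<H_\eta(s')\quad\text{if $j$ is not near $s'$ and }z_{j,i}\le0.
\end{equation}
We first show that, for every $s$,
\begin{equation}\label{eq:partial}
\min_{\norm{z}\le1}\env_{G_\eta}(s,z)=\env_{H_\eta}(s).
\end{equation}
The inequality $\ge$ follows from $G_\eta\ge H_\eta$. For the converse, let $s'\coloneqq\prox_{H_\eta}(s)$. Put $z_{j,i}\coloneqq-(d+5)\delta^2/\gamma$ if $j$ is near $s'$, and $z_{j,i}\coloneqq0$ otherwise. Then $\norm{z}^2\le K(d+5)^2N^2\delta^2\le1$ and $G_\eta(s',z)=H_\eta(s')$, which proves \eqref{eq:partial}.

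Put $p\coloneqq p(y)$ and $r\coloneqq y-f(s,w)\ge0$. By \eqref{eq:partial}, $u_P(y)$ is the sum of the three nonnegative terms
\[
\ip{\lambda(y)}{r},\qquad\env_{G_\eta}(s,Q^\top w)-\env_{H_\eta}(s),\qquad
\env_{H_\eta}(s)-\ip ps-\min_{\norm{\tilde s}\le3}\big[\env_{H_\eta}(\tilde s)-\ip p{\tilde s}\big].
\]
So each of them is at most $\eps$, and $\norm{r}_1\le2m\eps$ by \eqref{eq:lambda}. The claims follow, since $\hat s-s=U^\top r/(8m)$ and $t=\env_{G_\eta}(s,Q^\top w)+\norm{r}_1/m$.
\end{proof}

\begin{lemma}\label{lem:mask}
Suppose that a method makes at most $T$ oracle calls on the problems \eqref{eq:hard}, where $n\ge d+N|\mathcal J|+T$. Then there is a deterministic strategy that, for every unknown $\eta\in\mathcal E$, makes at most $KT/N$ probes and computes the output of the method for this $\eta$ and some $Q$.
\end{lemma}
\begin{proof}
The strategy simulates the method and keeps a counter $i_j$ for each $j\in\mathcal J$, initially zero. Exactly the columns $q_{j,i}$ with $i\le i_j$ have been chosen. Each new column is chosen orthogonal to the earlier ones and to the $w$-parts of all queries made so far, including the current one. The strategy probes $j$ as soon as $i_j=N$.

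At a query $(s,w)$, the vector $z=Q^\top w$ is therefore known, and $z_{j,i}=0$ for $i>i_j$. Pick any $\eta'\in\mathcal E$ consistent with the probes, and let $(s',z')\coloneqq\prox_{G_{\eta'}}(s,z)$. By the formula for the subdifferential of a maximum, $z-z'=\gamma\nu$, where $\nu\ge0$, $\norm{\nu}_1\le1$, and $\nu_{j,i}>0$ only if $c_{j,i}$ is active at $(s',z')$. In particular,
\begin{equation}\label{eq:fresh}
-\gamma\le z'_{j,i}\le0\quad\text{for all }i>i_j.
\end{equation}

We claim that $G_\eta=G_{\eta'}$ in a neighborhood of $(s',z')$. This is clear if $s'/\delta\notin[-N,N]^d$. Otherwise, take $j\in\mathcal J$ with $\norm{j-s'/\delta}_\infty\le1/2$. If $i_j=N$, then $j$ has been probed, and the claim holds. If $i_j<N$, then \eqref{eq:fresh} gives
\[
c_{j,i_j+1}(s',z')\ge\frac12\norm{s'}^2+\Big(d+4-\frac d8-3\Big)\delta^2>\max\{H_\eta(s'),H_{\eta'}(s')\},
\]
and the claim holds again. By convexity, $(s',z')=\prox_{G_\eta}(s,z)$. So the strategy knows the value of $\env_{G_\eta}$ at $(s,z)$ and its gradient $(s-s',\gamma\nu)$.

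To answer the query, it still needs the columns $q_{j,i}$ with $\nu_{j,i}>0$. If $i>i_j+1$, then \eqref{eq:fresh} gives $c_{j,i}\le c_{j,i_j+1}-\gamma^2$ at $(s',z')$, so $\nu_{j,i}=0$. If $\nu_{j,i_j+1}>0$, then $j$ is near $s'$ by \eqref{eq:far}. Thus at most $K$ counters have to be increased, each by one. After $T$ queries, at most $KT/N$ counters have reached $N$. Finally, we complete $Q$ by the same rule, which is possible by the bound on $n$.
\end{proof}

\subsection{Encoding a matching in a gradient}
In this subsection, $d\ge2$ and coordinate indices are taken modulo $d$. Let $\Gamma$ be the grid graph on $\{0,\dots,2B\}^d$. It has an odd number of vertices, so every matching leaves some vertex unmatched.

Let $\zeta(\tau)\coloneqq\sin(\pi\tau)$ on $[-1/2,2B+1/2]$, extended by $-1$ on the left and by $1$ on the right. Let $\Pi$ be a matrix with $\Pi e_j=\varsigma_je_{j+1}$, where the signs $\varsigma_j=\pm1$ are chosen so that $\det\Pi=1$. Fix a Lipschitz path of orthogonal matrices $\Omega(\tau)$ with $\Omega(\tau)=\Pi$ for $\tau\le0$ and $\Omega(\tau)=I$ for $\tau\ge1$. Define
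\[
\Phi(\xi)\coloneqq\Omega(\norm{\xi}_\infty-N)\,\big(\zeta(\xi_1),\dots,\zeta(\xi_d)\big)^\top.
\]
The zeros of $\Phi$ are the vertices of $\Gamma$. Along an edge, $\Phi$ is perpendicular to that edge. This is what allows a compactly supported gradient to cancel the two zeros at its ends.

\begin{lemma}\label{lem:gadget}
There are $C\ge1$ and $c_0\in(0,1/2)$ depending only on $d$, and a smooth function $\eta_e$ for each edge $e$ of $\Gamma$, supported within $\ell_\infty$-distance $1/4$ of $e$, with the following properties. For every matching $M$, the function $\eta_M\coloneqq\sum_{e\in M}\eta_e$, its gradient, and its Hessian are bounded by $C$. Moreover, if $\norm{\Phi(\xi)+\nabla\eta_M(\xi)}<c_0$, then $\xi$ is within $\ell_\infty$-distance $1/4$ of an unmatched vertex.
\end{lemma}
\begin{proof}
Fix three smooth functions on $\R$. The first, $\chi_0$, takes values in $[0,1]$, equals $1$ on $[-1/8,9/8]$, and is supported in $(-1/4,5/4)$. The other two are supported in $(-1/4,1/4)$ and satisfy
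\[
\chi_1'(0)=1,\qquad\chi_1'\ge-1/10,\qquad\chi_2(0)=1,\qquad0\le\chi_2\le1.
\]
For the edge $e$ from $a$ to $a+e_j$, write $\tau\coloneqq\xi-a$ and define
\[
\eta_e(\xi)\coloneqq-2\varsigma_j(-1)^{a_j}\chi_0(\tau_j)\chi_1(\tau_{j+1})\prod_{i\ne j,j+1}\chi_2(\tau_i).
\]
We show that $\Phi+\nabla\eta_e$ has no zero in the closed box of points within $\ell_\infty$-distance $1/4$ of $e$. There, $\Phi_{i+1}(\xi)=\varsigma_i(-1)^{a_i}\sin(\pi\tau_i)$ for all $i$. Up to sign, component $j+1$ of $\Phi+\nabla\eta_e$ equals
\begin{equation}\label{eq:component}
\sin(\pi\tau_j)-2\chi_0(\tau_j)\chi_1'(\tau_{j+1})\prod_{i\ne j,j+1}\chi_2(\tau_i).
\end{equation}
If $\tau_j\notin(-1/8,9/8)$, this is at most $-\sin(\pi/8)+1/5<0$.

Now suppose that there is a zero with $\tau_j\in(-1/8,9/8)$. Then $\partial_j\eta_e=0$, so component $j$ gives $\tau_{j-1}=0$. If $\tau_i=0$ for some $i\ne j,j+1$, then $\partial_i\eta_e=0$ because $\chi_2'(0)=0$, and component $i$ gives $\tau_{i-1}=0$. Going around the cycle, we find $\tau_i=0$ for all $i\ne j$. But then \eqref{eq:component} equals $\sin(\pi\tau_j)-2\ne0$, a contradiction.

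Up to translation, the field in the box depends only on $j$ and on the parities of the coordinates of $a$. By compactness, its norm is at least some $c_0\in(0,1/2)$ depending only on $d$. The boxes of the edges of $M$ are disjoint, which gives the bound $C$. Outside them, $\nabla\eta_M=0$, and $\norm{\Phi(\xi)}<1/2$ forces $\xi$ to be within $\ell_\infty$-distance $1/4$ of a vertex. That vertex is unmatched, since $\xi$ lies in no box of $M$.
\end{proof}

The next lemma combines Gomory's argument for domino tilings~\cite{Honsberger} with a separator adversary of the kind used for local search in~\cite{LTT}.

\begin{lemma}\label{lem:matching}
A deterministic strategy that finds an unmatched vertex of every matching $M$ by probing $\eta_M$ makes at least $B^{d-1}/(16d\,3^d)$ probes for some $M$.
\end{lemma}
\begin{proof}
Partition $\{1,\dots,2B\}^d$ into the \emph{blocks} $\prod_i\{2b_i-1,2b_i\}$. They form a grid $\{1,\dots,B\}^d$, whose edges we call \emph{links}. Call a vertex of $\Gamma$ even or odd according to the sum of its coordinates. To each simple directed path of blocks starting at $(1,\dots,1)$, we assign a matching as follows.

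First, let $a^k\coloneqq2(e_1+\dots+e_k)$ and match $a^{k-1}$ with $a^{k-1}+e_k$ for $k=1,\dots,d$. Match all other vertices outside the blocks by exchanging $2i-1$ and $2i$ in their last nonzero coordinate. This covers every vertex outside the blocks and one odd vertex of the first block.

Second, for each link on the path, use a fixed edge from an even vertex of the earlier block to an odd vertex of the later one. Such an edge exists because $d\ge2$.

Third, match the remaining vertices of each block along a fixed Hamiltonian cycle of that block. Removing one odd and one even vertex from the cycle leaves paths with even numbers of vertices. Hence exactly one vertex of $\Gamma$ stays unmatched, and it lies in the last block.

A \emph{link query} reveals whether the path uses a link, and in which direction. The partner of a vertex is determined by at most $2d$ link queries, and a probe is determined by the partners of at most $3^d$ vertices. It remains to show that finding the last block takes $B^{d-1}/8$ link queries.

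The adversary keeps a connected component $Y$ of the graph of unqueried links, and a path whose last block is its only block in $Y$. Initially $Y$ is the whole grid and the path has one block. It answers according to this path, except when the queried link splits $Y$ in two. In that case it keeps a larger part. If the path ends in the other part, it first extends the path through unqueried links of that part and across the queried link.

Every extension of the path by unqueried links within $Y$ agrees with all answers. So the last block is undetermined while $|Y|\ge2$. Each query at most halves $|Y|$, so at some time $B^d/4<|Y|\le B^d/2$. All links leaving $Y$ have then been queried. Join each ordered pair of blocks by the route that corrects the coordinates one after another. A link lies on at most $B^{d+1}$ routes, so at least $|Y|(B^d-|Y|)/B^{d+1}\ge B^{d-1}/8$ links leave $Y$.
\end{proof}

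\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
For each $m\ge2$, there are $c_m,C_m>0$ with the following property. Let $L,R,\eps>0$ satisfy $E\ge C_m$, let $n\ge C_mE^{m/2}$, and put $g=0$ and $V=LR^2$. Then there are $X\subseteq\R^n$, $x^0$, and a half-space structure \eqref{eq:half} with $\lambda\ge\one/(2m)$ such that every method that finds an $\eps$-solution for all admissible $f$ makes, for some $f$, at least
\[
c_2\sqrt E\log E\quad\text{if }m=2,\qquad c_mE^{(m-1)/2}\quad\text{if }m\ge3
\]
oracle calls. For $m\ge3$, the map $\lambda$ is Lipschitz with constant $C_m/(LR^2)$.
\end{theorem}
\begin{proof}
By scaling the variables and the outcomes, we may assume $L=2m$ and $R=4$. Let $N$ be the largest odd integer with $\eps\le c'\delta^2$, where $c'>0$ is a small constant depending only on $m$, fixed below. Then $N$ is of order $\sqrt E$. Consider a method making at most $T$ calls. We may assume $T\le N^{d+1}$, so Lemma~\ref{lem:mask} applies when $C_m$ is large.

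For $\xi\coloneqq\prox_{H_\eta}(s)/\delta$, the optimality condition of the proximal problem gives
\begin{equation}\label{eq:grad}
\xi=\frac s{2\delta}-\frac12\nabla\eta(\xi),\qquad\nabla\env_{H_\eta}(s)=\frac s2+\frac\delta2\nabla\eta(\xi).
\end{equation}

\emph{Case $m\ge3$.} With the constants of Lemma~\ref{lem:gadget}, put $\kappa\coloneqq\min\{1/\sqrt d,\ c_0/(4C^2)\}$, and let $\mathcal E$ consist of all $\kappa\eta_M$. For $y=t\one+8mU\hat s$, put $\hat\xi\coloneqq\hat s/(2\delta)$, and let $p(y)$ be the projection of
\begin{equation}\label{eq:slope}
\frac{\hat s}2-\frac{\kappa\delta}2\Phi(\hat\xi)
\end{equation}
onto $[-1/d,1/d]^d$. The Lipschitz constant of $p$ is bounded in terms of $m$ alone, and $p$ does not depend on $M$.

Let $((s,w),y)$ be an $\eps$-solution for $\eta=\kappa\eta_M$. The function $\env_{H_\eta}-\ip{p(y)}{\cdot}$ is coercive. By \eqref{eq:grad} and $\norm{p(y)}\le1$, its minimizers over $\R^d$ have norm at most $3$. Lemma~\ref{lem:solution} and the Lipschitz continuity of the gradient therefore give $\norm{\nabla\env_{H_\eta}(s)-p(y)}\le\sqrt{2\eps}$. Also, $\norm{\xi-\hat\xi}\le\eps/\delta+C\kappa$ by \eqref{eq:grad}. Consequently,
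\begin{equation}\label{eq:residual}
\norm*{\frac{\hat s}2+\frac{\kappa\delta}2\nabla\eta_M(\hat\xi)-p(y)}\le\sqrt{2\eps}+2\eps+C^2\kappa^2\delta<\frac{c_0\kappa\delta}2,
\end{equation}
where the last inequality holds if $c'$ is small enough.

Suppose that the projection changes coordinate $i$ of \eqref{eq:slope}. Then $|\hat\xi_i|\ge1/(d\delta)-1\ge N+1$. Hence $\nabla\eta_M(\hat\xi)=0$ and $\Phi_i(\hat\xi)$ is the sign of $\hat s_i$. It follows that $|\hat s_i/2-p_i(y)|\ge\kappa\delta/2$, which contradicts \eqref{eq:residual}. Thus $p(y)$ equals \eqref{eq:slope}, and \eqref{eq:residual} reads
\[
\norm{\Phi(\hat\xi)+\nabla\eta_M(\hat\xi)}<c_0.
\]
By Lemma~\ref{lem:gadget}, rounding $\hat\xi$ gives an unmatched vertex. Lemmas~\ref{lem:mask} and~\ref{lem:matching} now yield $KT/N\ge B^{d-1}/(16d\,3^d)$, and so $T\ge c_mE^{d/2}$.

\emph{Case $m=2$.} Fix a smooth $\eta_0$ that equals some $\kappa>0$ on $(-\infty,0]$ and $-\kappa$ on $[1,\infty)$, with $|\eta_0|,|\eta_0'|,|\eta_0''|\le1$. Let $\mathcal E$ consist of the functions $\eta_0(\cdot-a)$ for $a=0,\dots,N-1$. Let $p(y)$ be the projection of $8(t-\hat s^2/4)/(\kappa\delta^2)$ onto $[-4,4]$, and take $c'=\kappa/10$.

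Let $((s,w),y)$ be an $\eps$-solution for $\eta=\eta_0(\cdot-a)$. Suppose that $s\le2\delta a$. Then $\prox_{H_\eta}(s)=s/2$ and $\env_{H_\eta}(s)=s^2/4+\kappa\delta^2$. Lemma~\ref{lem:solution} gives $t-\hat s^2/4\ge\kappa\delta^2-5\eps\ge\kappa\delta^2/2$, so $p(y)=4$. By \eqref{eq:grad}, $|\env_{H_\eta}'|\le2$ on $[-3,3]$. The same lemma then gives $s\ge3-\eps/2$, which is impossible since $2\delta a\le1$. In the same way, $s\ge2\delta(a+1)$ would give $p(y)=-4$ and $s\le-3+\eps/2$.

Hence $a<s/(2\delta)<a+1$, and the output determines $a$. A probe has at most four possible answers, so Lemma~\ref{lem:mask} gives $KT/N\ge\log_4N$.
\end{proof}

\begin{remark}\label{rem:lower}
\begin{enumerate}
\item The lower bound also covers methods that must achieve $u_P(F(x))\le\eps$. Conversely, suppose that $\varphi(y,y-r)\le-c\norm{r}_\infty$ for all $y$ and $r\ge0$, and that $u_P$ is $\Lambda$-Lipschitz in the $\ell_\infty$-norm within distance $\eps/c$ of $F(X)$. Then an $\eps$-solution satisfies $\norm{y-F(x)}_\infty\le\eps/c$, and so $u_P(F(x))\le(1+\Lambda/c)\eps$. For $m\ge3$, our hard problems have these properties with $c$ and $\Lambda$ depending only on $m$. On this regular class, the exponent $(m-1)/2$ is therefore exact for the stricter requirement as well.
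\item The half-spaces can be replaced by pointed cones. Take
\[
\varphi^\tau(y,v)\coloneqq(1-\tau)\ip{\lambda(y)}{v-y}+\tau\max_i(v_i-y_i),\qquad0<\tau\le1/2.
\]
An $\eps/2$-solution for this structure satisfies $\norm{y-F(x)}_1\le2m\eps$. Hence $|\varphi^\tau(y,\cdot)-\varphi(y,\cdot)|\le4\tau(V+m\eps)$ on $F(X)$, and it is an $\eps$-solution for $\varphi$ when $\tau$ is small.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that acceleration extends to all transitive domination structures satisfying Assumption~\ref{asm}, up to a subpolynomial factor and with no dependence on the number of objectives. For general structures, we determined the deterministic oracle complexity up to factors depending on $m$. Beyond three objectives, each further objective multiplies it by a factor of order $\sqrt{LR^2/\eps}$.

Several questions remain open. We do not know whether the subpolynomial factor in Theorem~\ref{thm:trans} is necessary. Our lower bound covers deterministic methods only, and its hard structure depends on the target accuracy. Finally, the methods solve their auxiliary problems exactly, and practical versions would need an analysis of inexact solutions.

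\end{document}
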